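\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\pspace}{\varOmega}
\newcommand{\gambles}{\mathcal{L}}
\newcommand{\desirs}{\mathcal{D}}
\newcommand{\credal}{\mathbb{K}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}
\title{Semidistributive Lattices and Strictly Desirable Sets of Gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kohlas, Casanova and Zaffalon embedded the algebra of subsets of a possibility space, and with it propositional logic, into the algebra of coherent sets of gambles. Non-empty subsets become strictly desirable sets, that is, coherent lower previsions. We determine the logic of these models under conjunction and disjunction. A finite lattice is a lattice of coherent lower previsions, ordered by entailment and with contradiction allowed, if and only if it is \emph{join-semidistributive}. It can then be realised on a finite space by polytopes of probabilities with rational vertices. One law therefore accounts for all universal properties of the two operations beyond the lattice axioms, and these properties are decidable. The theorem also characterises the finite lattices of convex polytopes, a case left open by Wehrung and Semenova. In contrast, if the language can also say which previsions come from subsets, then the valid laws are not recursively enumerable.
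\end{abstract}

\section{Introduction and Overview}

Coherent sets of gambles form an information algebra \cite{kohlas03,kcz21a,ckz22}. Kohlas, Casanova and Zaffalon \cite{kcz21} compare it with algebras of sets in two directions. They embed the subsets of the possibility space into the coherent sets, which places propositional logic inside imprecise probability. They also describe a coherent set by the set of its atoms, which turns combination into intersection.

Combination is the conjunction of this logic. There is also a disjunction, which keeps the gambles that two sources both find desirable \cite{walley91,ct04,decooman05}. The first embedding respects it. The second one cannot turn it into union, since the two operations on gambles do not distribute. So imprecise probability has a propositional logic of its own, and it is natural to ask what it is. For sets the answer is Birkhoff's theorem: the finite lattices of sets are the finite distributive lattices.

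We prove the corresponding theorem for strictly desirable sets of gambles, or equivalently for coherent lower previsions. The role of distributivity is taken by the law
\begin{equation}\label{eq:sd}
a\vee c=b\vee c\quad\Longrightarrow\quad (a\wedge b)\vee c=a\vee c ,\tag{SD}
\end{equation}
called \emph{join-semidistributivity}. Lower previsions satisfy it on every possibility space. Conversely, every finite lattice that satisfies it is a lattice of lower previsions on a finite space (Theorem~\ref{th:main}). It follows that \eqref{eq:sd} and the lattice axioms are complete for universal statements about conjunction and disjunction (Theorem~\ref{th:complete}). Sets and lower previsions thus each have a simple logic. Their joint logic, in which some variables range over the embedded set algebra of \cite{kcz21}, has no effective axiomatisation at all (Theorem~\ref{th:mixed}). These results concern conjunction and disjunction; extraction brings further laws (Remark~\ref{re:extraction}).

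The closest earlier results belong to lattice theory. Bergman \cite{bergman05} shows that the compact convex subsets of $\mathbb{R}^d$ satisfy \eqref{eq:sd}, along with identities that depend on $d$. Wehrung and Semenova \cite{ws04} represent every lattice by convex sets, with no compactness. They obtain polytopes for the finite \emph{lower bounded} lattices, a proper subclass of those satisfying \eqref{eq:sd}. They leave the semidistributive case open \cite[Problem~1]{ws04}; the question goes back to Adaricheva, Gorbunov and Tumanov \cite[Problem~3]{agt03}. A weaker representation follows from \cite[Theorem~1.11]{agt03} and the theorem of Kashiwabara, Nakamura and Okamoto \cite{kno05}. There, meets are computed inside a finite set of points, and the least element may be sent to a non-empty set. Combination intersects the convex hulls themselves, and the main difficulty is to control these intersections.

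Section~\ref{sec:desir} translates the problem into one about credal sets. Section~\ref{sec:trees} associates trees with a semidistributive lattice, and Section~\ref{sec:glue} closes them up into a finite structure. Section~\ref{sec:main} derives the representation and completeness theorems. Section~\ref{sec:sets} adds the set algebra.

\section{Desirability and Credal Sets}\label{sec:desir}

Let $\pspace$ be a non-empty set. We write $\gambles$ for the set of \emph{gambles}, the bounded real functions on $\pspace$, and $\gambles^+$ for the non-negative gambles other than zero. A set of gambles is \emph{coherent} if it includes $\gambles^+$, omits zero, and is closed under sums and positive multiples. Let $\Phi$ consist of the coherent sets and $\gambles$. The \emph{combination} $\desirs\cdot\desirs'$ is the smallest member of $\Phi$ that includes $\desirs\cup\desirs'$.

\begin{definition}[\textbf{Lattice of credal sets}]
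A \emph{credal set} is a weak*-compact convex set, possibly empty, of linear previsions (finitely additive expectations) on $\gambles$. Ordered by inclusion, credal sets form a lattice $\credal(\pspace)$ with
\[
K\wedge K'=K\cap K',\qquad K\vee K'=\conv(K\cup K').
\]
Its least element $0$ is the empty set, and its greatest element $1$ is the set of all linear previsions.
\end{definition}

For $K\in\credal(\pspace)$, put
\[
\desirs(K)\coloneqq\{f\in\gambles: P(f)>0\text{ for all }P\in K\}\cup\gambles^+ .
\]
Non-empty credal sets correspond one-to-one to coherent lower previsions, through their lower envelopes, and to strictly desirable sets, through $K\mapsto\desirs(K)$ \cite[Sections~3.6--3.8]{walley91}. Moreover, $\desirs(0)=\gambles$ and $\desirs(1)=\gambles^+$ are the null and the unit element of $\Phi$. Inclusion of credal sets is entailment, the reverse of the information order of \cite{kcz21}. The next fact is standard, and we include its proof for completeness.

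\begin{proposition}\label{pr:dual}
$\desirs(K\wedge K')=\desirs(K)\cdot\desirs(K')$ and $\desirs(K\vee K')=\desirs(K)\cap\desirs(K')$.
\end{proposition}

\begin{proof}
Only the inclusion $\subseteq$ in the first equality, for non-empty $K,K'$, needs an argument. Let $P(f)>0$ for all $P\in K\cap K'$. The compact convex set $\{(P-P',P'(f)):P\in K,\,P'\in K'\}$ misses $\{0\}\times(-\infty,0]$. Strict separation gives a gamble $g$ and $t\ge0$ such that $(P-P')(g)+tP'(f)>0$ throughout. By compactness we may take $t>0$, and then $t=1$. After adding a constant to $g$, both $\min_{K}P(g)$ and $\min_{K'}P'(f-g)$ are positive. So $f\in\desirs(K)\cdot\desirs(K')$. \qed
\end{proof}

We may therefore work in $\credal(\pspace)$. For $S\subseteq\pspace$, let $K_S\coloneqq\{P:P(S)=1\}$. Then $S\mapsto\desirs(K_S)$ is the embedding of the set algebra in \cite[Section~7]{kcz21}. We have $K_S\wedge K_T=K_{S\cap T}$ and $K_S\vee K_T=K_{S\cup T}$.

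\begin{proposition}\label{pr:sd}
$\credal(\pspace)$ satisfies \eqref{eq:sd}.
\end{proposition}

\begin{proof}
Let $K\vee K''=K'\vee K''$. An extreme point of this set that is not in $K''$ lies in both $K$ and $K'$. By the Krein--Milman theorem, the set equals $(K\wedge K')\vee K''$. \qed
\end{proof}

Strict desirability matters here. On three worlds, take $f_1=(1,-1,0)$, $f_2=(0,1,-1)$ and $f_3=f_1+f_2$. Let $\desirs_i$ consist of the gambles with positive sum and the positive multiples of $f_i$. These sets are coherent, and $\desirs_1\cap\desirs_3=\desirs_2\cap\desirs_3\neq(\desirs_1\cdot\desirs_2)\cap\desirs_3$.

\section{Trees of Decompositions}\label{sec:trees}

In this section and the next, $L$ is a finite lattice with $n\ge2$ elements that satisfies \eqref{eq:sd}. Its non-zero elements are called \emph{labels}.

If $j\le a\vee b$, then every probability representing $j$ has to be a mixture of probabilities representing $a$ or $b$. These must be decomposed in their turn. We record the process in a tree, following Wehrung and Semenova \cite{ws04}. Their trees are finite for lower bounded lattices. In general the process does not stop, and we cut it at depth $n$.

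\begin{definition}[\textbf{Splits and trees}]
A \emph{split} of a label $j$ is a pair $s=(s',s'')\in L^2$ with $j\le s'\vee s''$, $j\not\le s'$ and $j\not\le s''$. We put $\hat s\coloneqq s'\vee s''$, and write $E_s$ for the set of labels $e$ with $e\le s'$ or $e\le s''$.

The nodes of the tree $T_j$ are the sequences $v=(s_1,e_1,\dots,s_k,e_k)$ with $0\le k\le n$, where $e_0\coloneqq j$, $s_i$ is a split of $e_{i-1}$, and $e_i\in E_{s_i}$. The node $v$ has \emph{depth} $k$ and label $\ell(v)\coloneqq e_k$. The empty sequence is the \emph{root} $\rho$. The nodes of depth $n$ are the \emph{exits}.

A \emph{fork} is a pair $(v,s)$, where $v$ is not an exit and $s$ is a split of $\ell(v)$. Its \emph{children} are the nodes $(v,s,e)$ with $e\in E_s$.
\end{definition}

Note that $s',s''\in E_s$. Each node other than $\rho$ is a child of exactly one fork.

\begin{definition}[\textbf{Harmonic functions}]
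For $f:T_j\to\mathbb{R}$ and a given fork $(v,s)$, let $\bar f$ be the arithmetic mean of $f$ over its children. We call $f$ \emph{harmonic}, \emph{superharmonic} or \emph{subharmonic} if, respectively, $f(v)=\bar f$, $f(v)\ge\bar f$ or $f(v)\le\bar f$ at every fork.
\end{definition}

\begin{lemma}\label{le:sandwich}
Let $f^-\le f^+$ on $T_j$, with $f^-$ superharmonic and $f^+$ subharmonic. For every $t\in[f^-(\rho),f^+(\rho)]$ there is a harmonic $g$ with $f^-\le g\le f^+$ and $g(\rho)=t$.
\end{lemma}

\begin{proof}
Suppose $g(v)\in[f^-(v),f^+(v)]$ has been defined. At a fork $(v,s)$, it lies between the means of $f^-$ and of $f^+$ over the children. Hence some convex combination of $f^-$ and $f^+$ has mean $g(v)$ there. Use it to define $g$ on these children. \qed
\end{proof}

Semidistributivity enters through a well-known observation.

\begin{lemma}\label{le:least}
If $d$ covers $c$ in $L$, then $\{e\in L:e\le d,\ e\not\le c\}$ is closed under meets. In particular, it has a least element.
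\end{lemma}

\begin{proof}
This set equals $\{e:e\vee c=d\}$, so \eqref{eq:sd} applies. \qed
\end{proof}

As a consequence, a value placed at the root can be absorbed before it reaches the exits.

\begin{lemma}\label{le:absorb}
If $j\not\le a$, there is a harmonic function $u_a\ge0$ on $T_j$ with $u_a(\rho)=1$ that vanishes at all exits and at all nodes $v$ with $\ell(v)\le a$.
\end{lemma}

\begin{proof}
Choose a chain $a=a_0<a_1<\dots<a_k=1$ in which each element covers the preceding one, so $k<n$. For $1\le i\le k$, let $j_i$ be the least element that is below $a_i$ but not below $a_{i-1}$. Note that $j_i\not\le a$.

We define $u_a$ from the root on, keeping it zero at labels below $a$. At a fork $(v,s)$ with $u_a(v)=0$, all children receive $0$. If $u_a(v)>0$, let $i$ be the least index with $\hat s\le a_i$. Then $i\ge1$, because $\ell(v)\le\hat s$. One of $s',s''$ is not below $a_{i-1}$, so it is above $j_i$. Hence $j_i\in E_s$. The child with label $j_i$ receives $|E_s|\,u_a(v)$ and the others receive $0$. The resulting function is harmonic.

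Suppose that in this step $\ell(v)=j_h$. From $j_h\le a_i$ we get $h\le i$. Moreover $h\ne i$, since $s$ is a split of $j_h$ and thus $j_h\notin E_s$. So a node of depth $d\ge1$ with a positive value has a label $j_i$ with $d\le i\le k<n$. It is not an exit. \qed
\end{proof}

\section{Gluing the Trees}\label{sec:glue}

The exits still have to be decomposed. We make them the roots of further trees, and we stay finite by letting different copies of a tree share their exits. Two copies will share them only if their roots have been reached in a similar way. To express this we borrow the latest appearance records of Gurevich and Harrington \cite{gh82}.

\begin{definition}[\textbf{Types}]
A \emph{record} is a list $\lambda$ of all the elements of $L$, without repetitions. A \emph{type} is a pair $\theta=(j,\lambda)$ of a label and a record. For a node $v=(s_1,e_1,\dots,s_k,e_k)$ of $T_j$, the type $\theta v$ has label $\ell(v)$. Its record arises from $\lambda$ by moving $\hat s_1,\dots,\hat s_k$ to the front, one after the other.
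\end{definition}

\begin{definition}[\textbf{The glued structure}]
For each type $\theta=(j,\lambda)$ we introduce the following \emph{ports}: a \emph{source} $o_\theta$, of type $\theta$, and for each exit $v$ of $T_j$ a port $[\theta,v]$, of type $\theta v$. For every port $p$, of type $\theta=(j,\lambda)$ say, and every node $v$ of $T_j$, put
\[
pv\coloneqq\begin{cases}p&\text{if } v=\rho,\\ [\theta,v]&\text{if $v$ is an exit},\\ \text{a new point}&\text{otherwise.}\end{cases}
\]
The point $pv$ has label $\ell(v)$. Let $X$ be the finite set of all these points, and $X_a$ the set of those with label below $a$. Let $H$ be the space of functions $f:X\to\mathbb{R}$ such that $f_p(v)\coloneqq f(pv)$ is harmonic for every port $p$.
\end{definition}

Every point of $X$ equals $pv$ for exactly one port $p$ and one node $v$ that is not an exit. In particular, every point is now decomposed along every split of its label.

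For the rest of the section, fix $a,b\in L$ with $c\coloneqq a\wedge b\ne1$. We want to write a member of $H$ that is non-negative on $X_c$ as the sum of one that is non-negative on $X_a$ and one that is non-negative on $X_b$. At a port in $X_c$, the record will decide which summand takes the whole value.

For a type $\theta=(e,\lambda)$, let $d(\theta)\coloneqq e$ if $e\not\le c$. Otherwise let $d(\theta)$ be the first entry of $\lambda$ that is not below $c$. Put
\[
\delta(\theta)\coloneqq\begin{cases}0&\text{if } d(\theta)\le a,\\ 1&\text{otherwise.}\end{cases}
\]

\begin{definition}[\textbf{Shares}]
Let $\theta=(e,\lambda)$. A number $t$ is a \emph{$\theta$-share} of a number $x$ if
\[
e\le a\Rightarrow t\ge0,\qquad e\le b\Rightarrow t\le x,\qquad e\le c\Rightarrow t=\delta(\theta)x.
\]
\end{definition}

The \emph{default} value $\delta(\theta)x$ is a $\theta$-share of $x$, provided that $x\ge0$ in case $e\le c$. A share remains a share if it is lowered when $e\not\le a$, or raised when $e\not\le b$.

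\begin{lemma}\label{le:share}
Let $\theta=(j,\lambda)$ be a type. Let $m$ be superharmonic on $T_j$ and non-negative at the nodes with label below $c$. Then there is a function $r$ on $T_j$ such that:
\begin{enumerate}
\item $r$ and $m-r$ are superharmonic;
\item $r(v)$ is a $\theta v$-share of $m(v)$, for every node $v$;
\item $r(\rho)=\delta(\theta)m(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 3 defines $r(\rho)$. Suppose that $r(v)$ is defined and satisfies item 2, and consider a fork $(v,s)$. For item 1 we need
\begin{equation}\label{eq:interval}
r(v)-m(v)+\bar m\ \le\ \bar r\ \le\ r(v).
\end{equation}
This interval is not empty, as $\bar m\le m(v)$. First give every child its default value. If $\hat s\not\le a$, some child has a label not below $a$, so we can lower $\bar r$ at will. Likewise, we can raise $\bar r$ at will if $\hat s\not\le b$. There are four cases.
\begin{itemize}
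\item If $\hat s\le c$, then $v$ and all the children have labels below $c$. Moving $\hat s$ to the front does not change the first entry that is not below $c$. So $r=\delta(\theta v)m$ at $v$ and at the children, and \eqref{eq:interval} holds.
\item If $\hat s\le a$ and $\hat s\not\le b$, then $d$ is below $a$ for the type of every child, so all default values are $0$. Also $r(v)\ge0$, because $\ell(v)\le a$. The upper bound holds, and we raise $\bar r$ to the lower bound if necessary.
\item If $\hat s\le b$ and $\hat s\not\le a$, then for the type of every child $d$ is below $b$ and not below $c$, hence not below $a$. The default values therefore agree with $m$. Also $r(v)\le m(v)$, because $\ell(v)\le b$. The lower bound holds, and we lower $\bar r$ to the upper bound if necessary.
\item If $\hat s\not\le a$ and $\hat s\not\le b$, then $\bar r$ can be given any value. \qed
\end{itemize}
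\end{proof}

We come to the central step. Copies that share their exits must be split in the same way there, although a member of $H$ may look different on each of them. We achieve this by splitting the minimum over these copies.

\begin{proposition}\label{pr:split}
Let $f\in H$ be non-negative on $X_{a\wedge b}$. Then there is $g\in H$ with $g\ge0$ on $X_a$ and $f-g\ge0$ on $X_b$.
\end{proposition}

\begin{proof}
For each type $\theta=(j,\lambda)$, define on $T_j$
\[
m_\theta\coloneqq\min\{f_p:p\text{ a port of type }\theta\}.
\]
At least the source $o_\theta$ takes part in the minimum. As a minimum of harmonic functions, $m_\theta$ is superharmonic. It is non-negative at labels below $c$. At an exit $v$, all the $f_p$ in the minimum have the same value $f([\theta,v])$. Let $r_\theta$ be obtained from $m_\theta$ by Lemma~\ref{le:share}. We define $g$ on the ports by
\[
g([\theta,v])\coloneqq r_\theta(v),\qquad g(o_\theta)\coloneqq\delta(\theta)f(o_\theta).
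\]
Then, for every port $p$ of any type $\theta$, the number $g(p)$ is a $\theta$-share of $f(p)$.

It remains to fill in the copy of the tree at each port. Fix $p$, of type $\theta=(j,\lambda)$. Take $u_a$ and $u_b$ from Lemma~\ref{le:absorb}, with the convention that $u_a=0$ if $j\le a$ and $u_b=0$ if $j\le b$. For $t\ge0$ put
\[
f^-\coloneqq r_\theta-tu_a,\qquad f^+\coloneqq f_p-(m_\theta-r_\theta)+tu_b .
\]
Then $f^-$ is superharmonic and $f^+$ is subharmonic. We have $f^-\le f^+$, since $m_\theta\le f_p$. At the exits both functions equal $r_\theta$.

We claim that $f^-(\rho)\le g(p)\le f^+(\rho)$ for large $t$. The first inequality is clear if $j\not\le a$. If $j\le a$, it reads $\delta(\theta)m_\theta(\rho)\le g(p)$. For $\delta(\theta)=0$ this holds because $g(p)$ is a share. For $\delta(\theta)=1$ we must have $j\le c$, so $g(p)=f(p)\ge m_\theta(\rho)$.

The second inequality is clear if $j\not\le b$. If $j\le b$, it reads $g(p)\le f(p)-(1-\delta(\theta))m_\theta(\rho)$. For $\delta(\theta)=1$ this holds because $g(p)$ is a share. For $\delta(\theta)=0$ we must have $j\le c$, so $g(p)=0\le f(p)-m_\theta(\rho)$.

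Lemma~\ref{le:sandwich} now gives a harmonic $g_p$ between $f^-$ and $f^+$ with $g_p(\rho)=g(p)$. It has the values already assigned at the root and at the exits. The remaining points of this copy belong to no other copy. So $g(pv)\coloneqq g_p(v)$ defines a member of $H$. If $\ell(v)\le a$, then $g_p(v)\ge r_\theta(v)\ge0$. If $\ell(v)\le b$, then $f_p(v)-g_p(v)\ge m_\theta(v)-r_\theta(v)\ge0$. \qed
\end{proof}

\section{Lattices of Strictly Desirable Sets}\label{sec:main}

An \emph{embedding} of lattices is a one-to-one map that preserves $\wedge$ and $\vee$. By Proposition~\ref{pr:dual}, the next theorem is equally a statement about strictly desirable sets under combination and intersection.

\begin{theorem}\label{th:main}
For a finite lattice $L$ with $n\ge2$ elements, the following are equivalent:
\begin{enumerate}
\item $L$ satisfies \eqref{eq:sd};
\item $L$ embeds into $\credal(\pspace)$ for some possibility space $\pspace$;
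\item there are a space $\pspace$ with at most $n^{9n}$ elements and an embedding $L\to\credal(\pspace)$ that preserves $0$ and $1$, and whose values are polytopes with rational vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 3 implies item 2, which implies item 1 by Proposition~\ref{pr:sd}. Assume item 1, and let $X$ and $H$ be as in Section~\ref{sec:glue}.

The space $H$ is defined by rational linear equations and contains the constants. So it has a basis of rational-valued functions that includes the constant one. By adding constants and rescaling, we make the other members non-negative with sum at most one. We then replace the constant by one minus that sum. This gives a basis $(h_y)_{y\in Y}$ such that $P_x(y)\coloneqq h_y(x)$ is a rational probability mass function on $Y$, for each $x\in X$. Sending a gamble $f$ on $Y$ to the function $x\mapsto P_x(f)$ is a linear bijection onto $H$. Put
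\[
K_a\coloneqq\conv\{P_x:x\in X_a\}\in\credal(Y).
\]
The map $a\mapsto K_a$ is monotone, and $K_0=\emptyset$.

\emph{Joins.} Let $x\in X_{a\vee b}$ lie in neither $X_a$ nor $X_b$. Then $(a,b)$ is a split of its label. So $P_x$ is a mean of mass functions $P_{x'}$ with $x'\in X_a\cup X_b$. Hence $K_{a\vee b}=K_a\vee K_b$.

\emph{Meets.} We may assume $a\wedge b\neq1$. Suppose that $P\in K_a\cap K_b$ is not in $K_{a\wedge b}$. Then some gamble $f$ has $P(f)<0$ and non-negative expectation throughout $K_{a\wedge b}$; if this set is empty, take $f=-1$. By Proposition~\ref{pr:split}, $f$ is the sum of a gamble with non-negative expectation throughout $K_a$ and one with non-negative expectation throughout $K_b$. So $P(f)\ge0$, a contradiction.

\emph{Injectivity.} Let $j\not\le a$, and let $o$ be a source with label $j$. Place the function $u_a$ of Lemma~\ref{le:absorb} on the copy of $T_j$ at $o$, and extend it by zero. It vanishes at the exits, and $o$ belongs to no other copy, so the result lies in $H$. It is zero on $X_a$ and one at $o$. Thus $P_o\in K_j\setminus K_a$.

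\emph{The unit.} We still have to make the image of $1$ vacuous. Let $A$ be the set of elements covered by $1$, and put $A_a\coloneqq\{z\in A:a\not\le z\}$. Clearly $A_{a\vee b}=A_a\cup A_b$. Lemma~\ref{le:least} gives $A_{a\wedge b}=A_a\cap A_b$. Moreover, $A_0=\emptyset$, and $A_a=A$ exactly when $a=1$. Let $\pspace\coloneqq Y\times A$. Let $K'_a$ be the convex hull of the point masses on $Y\times A_a$ and the products of members of $K_a$ with the uniform distribution on $A$. The map $a\mapsto K'_a$ preserves joins, $0$ and $1$.

Write a mass function $R$ on $\pspace$ as $R(y,z)=\alpha(y)+\nu(y,z)$, where $\alpha(y)\coloneqq\min_zR(y,z)$. For $a\ne1$ the set $A_a$ omits a member of $A$. Hence $R\in K'_a$ if and only if $\nu$ vanishes outside $Y\times A_a$ and $\alpha$ is zero or a positive multiple of a member of $K_a$. This description shows that $K'_a\cap K'_b=K'_{a\wedge b}$ for $a,b\ne1$; the other cases are trivial. It also shows that $K'_j\not\subseteq K'_a$ when $j\not\le a$, by considering the product of $P_o$ with the uniform distribution.

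Finally, there are at most $n^{n+1}$ types, and each tree has at most $2n^{3n}$ nodes. So $|Y|\le|X|\le4n^{7n+1}$, and $|\pspace|\le4n^{7n+2}\le n^{9n}$. \qed
\end{proof}

\begin{corollary}
A finite lattice embeds into the lattice of convex polytopes of some $\mathbb{R}^d$ if and only if it satisfies \eqref{eq:sd}. The polytopes can be chosen with rational vertices, and the least one can be chosen empty.
\end{corollary}

\begin{proof}
An affine change of coordinates puts any finite family of polytopes inside a simplex. So this is Theorem~\ref{th:main}, the one-element lattice being trivial. \qed
\end{proof}

Finitely many credal sets may generate an infinite lattice. Nevertheless, Theorem~\ref{th:main} describes all their laws. The reduction to finite lattices used below is known from \cite{agt03}. It rests on a result of J\'onsson and Kiefer \cite[Theorem~1.21]{fjn95}: in a lattice satisfying \eqref{eq:sd}, if $d=\bigvee_ix_i=\bigvee_ky_k$ for two finite families, then $d=\bigvee_{i,k}(x_i\wedge y_k)$.

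\begin{theorem}\label{th:complete}
For a universal first-order sentence in $\wedge,\vee,0,1$, the following are equivalent:
\begin{enumerate}
\item it follows from the axioms of bounded lattices, $0\ne1$ and \eqref{eq:sd};
\item it holds in $\credal(\pspace)$ for every $\pspace$;
\item it holds for the credal polytopes with rational vertices on every finite $\pspace$.
\end{enumerate}
It is decidable whether a sentence has these properties.
\end{theorem}

\begin{proof}
Item 1 implies item 2 by Proposition~\ref{pr:sd}, and item 2 implies item 3. Suppose that the sentence fails, under some assignment, in a lattice $L$ satisfying the axioms of item 1. Let $B$ consist of $0$, $1$ and the values of all its subterms. Let $B'$ be the closure of $B$ under meets, and $L'$ the closure of $B'$ under joins. Then $L'$ is a lattice with at most $2^{2^{|B|}}$ elements. Its joins are those of $L$, and so are its meets of members of $B'$. Thus the sentence fails in $L'$.

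To check \eqref{eq:sd} in $L'$, let $a\vee c=b\vee c=d$, where $a=\bigvee_ia_i$ and $b=\bigvee_kb_k$ with $a_i,b_k\in B'$. The result of J\'onsson and Kiefer gives $d=c\vee\bigvee_{i,k}(a_i\wedge b_k)$. Each $a_i\wedge b_k$ lies in $B'$, so it is below the meet of $a$ and $b$ in $L'$. This proves \eqref{eq:sd}. Theorem~\ref{th:main}, applied to $L'$, now refutes item 3. The bound on $|L'|$ leaves only finitely many lattices to inspect, which gives decidability. \qed
\end{proof}

\begin{remark}\label{re:extraction}
The law \eqref{eq:sd} does not suffice once extraction is added. Let $\pi$ restrict linear previsions to the gambles that are measurable for a question $x$. Extraction acts on credal sets as $\epsilon_x(K)=\pi^{-1}(\pi K)$, and it satisfies
\[
K\le K'\vee K'',\quad K\wedge K'=0,\quad K'\le\epsilon_x(K)\quad\Longrightarrow\quad K\le\epsilon_x(K'').
\]
Indeed, $\conv(\pi K\cup\pi K'')$ includes $\pi K'$. An extreme point of this hull outside $\pi K''$ would be $\pi P$ with $P\in K$. Writing $P$ as a mixture from $K'$ and $K''$, extremality would force $P\in K'$, which is excluded. So the hull equals $\pi K''$. Now take the lattice of intervals of the chain $1<2<3$, including the empty one, with saturation by the partition $\{\{1,2\},\{3\}\}$ as extraction. It satisfies \eqref{eq:sd}, and this extraction preserves joins. But $K=\{2\}$, $K'=\{1\}$, $K''=\{3\}$ violate the displayed law.
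\end{remark}

\section{Adding the Set Algebra}\label{sec:sets}

We now let the language refer to the embedding of \cite{kcz21}.

\begin{definition}[\textbf{Mixed law}]
A \emph{mixed law} says that finitely many equations in $\wedge,\vee,0,1$ imply another one. Its variables are universally quantified and of two kinds: \emph{credal variables} range over $\credal(\pspace)$, and \emph{set variables} over $\{K_S:S\subseteq\pspace\}$.
\end{definition}

An inequality $t\le t'$ counts as the equation $t\wedge t'=t$. With set variables only, validity of mixed laws is a question of classical propositional logic. With credal variables only, it is settled by Theorem~\ref{th:complete}. We show that the two kinds together can express arithmetic.

Let $I$ be a finite set with at least two elements. By a \emph{cone} we mean a non-empty closed convex cone in $\mathbb{R}_+^I$. For $J\subseteq I$, the map $\pi_J$ sets the coordinates outside $J$ to zero, and $F_J\coloneqq\pi_J(\mathbb{R}_+^I)$.

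\begin{definition}[\textbf{Cone system}]
A \emph{cone system} is a finite list of conditions of the forms $\pi_J(t)\subseteq Z$ and $t=\{0\}$. Here $Z$ is an unknown cone, and $t$ is built by $\cap$ and $+$ from unknown cones and constants. The constants are cones generated by finitely many given vectors of $\mathbb{N}^I$.
\end{definition}

\begin{lemma}\label{le:cones}
From a cone system one can compute a mixed law that fails on a finite space if the system is solvable, and holds on all spaces otherwise.
\end{lemma}

\begin{proof}
We first remove the constants, by a construction in the style of von Staudt. Add a coordinate $o$ to $I$. This does not affect solvability, since a solution in the larger space can be intersected with $F_I$. Let $U$ be the ray of the all-ones vector in the larger space. For $j\in I$ and $q\in\mathbb{N}$, let $R_j(q)$ be the ray of $\mathbf{e}_o+q\mathbf{e}_j$, where the $\mathbf{e}_i$ are the unit vectors. Then $R_j(0)=F_{\{o\}}$ and, for any $h\in I\setminus\{j\}$,
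\[
R_j(q+1)=\pi_{\{o,j\}}\big((R_j(q)+\pi_{\{h,j\}}U)\cap(\pi_{\{o,h\}}U+F_{\{j\}})\big).
\]
The ray of $w\in\mathbb{N}^I$ is $\pi_I\bigcap_{j\in I}(R_j(w_j)+F_{I\setminus\{j\}})$. So every constant has an expression in $U$ and the $F_J$, using $\cap$, $+$ and projections.

In these expressions replace each $\pi_J(t)$, from the inside out, by a new unknown $Z$, and add the condition $\pi_J(t)\subseteq Z$. The intended values are polyhedral, hence closed, and they satisfy the new conditions. Any other values satisfying them are larger, and terms are monotone. So solvability is unchanged. We may thus assume that the only constants are $U$ and the $F_J$, and we write $I$ for the enlarged index set.

Take a set variable $\sigma_i$ for each $i\in I$, and put $\sigma_J\coloneqq\bigvee_{i\in J}\sigma_i$. Regard $U$ and the unknowns as credal variables. Translate $\cap,+,F_J$ by $\wedge,\vee,\sigma_J$. The premises of the law are
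\[
\sigma_i\wedge\sigma_j=0\ \ (i\ne j),\qquad\sigma_I=1,\qquad U\wedge\sigma_{I\setminus\{i\}}=0\ \ (i\in I),
\]
together with $t=0$ for each condition $t=\{0\}$, and
\begin{equation}\label{eq:proj}
t\le(Z\wedge\sigma_J)\vee\sigma_{I\setminus J}
\end{equation}
for each condition $\pi_J(t)\subseteq Z$. The conclusion is $U=0$.

On $\pspace=I$, cones correspond to credal sets by normalisation. A solution of the system then refutes the law, with $\sigma_i=K_{\{i\}}$ and with $U$ the uniform distribution.

Conversely, suppose that the law fails on some $\pspace$, with $\sigma_i=K_{S_i}$. The sets $S_i$ partition $\pspace$. Choose $P\in U$; then $P(S_i)>0$ for all $i$. For $x\in\mathbb{R}_+^I$, define the positive functional
\[
\iota(x)(f)\coloneqq\sum_{i\in I}x_i\,P(f\,\mathbb{I}_{S_i}),
\]
where $\mathbb{I}_{S}$ is the indicator of $S$. The map $\iota$ is linear, continuous and one-to-one. For a credal set $K$, let $\cone K$ consist of zero and the positive multiples of its members. It is weak*-closed, and the passage from $K$ to $\cone K$ turns $\wedge,\vee$ into $\cap,+$.

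Give each unknown $Z$ the value $\iota^{-1}(\cone Z)$. By induction on terms, $\iota$ maps the value of $t$ in $\mathbb{R}_+^I$ into the cone of its value in $\credal(\pspace)$. So the conditions $t=\{0\}$ hold. If $x$ lies in the value of $t$ and \eqref{eq:proj} is a premise, then $\iota(x)=\alpha+\beta$, where $\alpha\in\cone Z$ is concentrated on $\bigcup_{i\in J}S_i$ and $\beta$ on its complement. This forces $\alpha=\iota(\pi_Jx)$. So the conditions $\pi_J(t)\subseteq Z$ hold as well. \qed
\end{proof}

We use two facts from computability. From an index of a recursively enumerable set $W\subseteq\mathbb{N}$, one can compute an integer polynomial $p$ with $W=\{y_1:y\in\mathbb{N}^d,\ p(y)=0\}$ \cite{matiyasevich93}. And the set of indices for which $W$ is infinite is $\Pi^0_2$-complete \cite{soare87}.

\begin{theorem}\label{th:mixed}
The set of mixed laws that hold on all possibility spaces is $\Pi^0_2$-hard. So is the set of those that hold on all finite spaces. In particular, neither set is recursively enumerable.
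\end{theorem}

\begin{proof}
By Lemma~\ref{le:cones}, it suffices to compute from $p$ a cone system that is solvable if and only if $W$ is finite.

Let $N$ be the set of monomials in $y_1,\dots,y_d$ of degree at most $\max(2,2\deg p)$. Let $w(y)\in\mathbb{N}^N$ be the vector of their values at $y$. There are matrices $M_1,\dots,M_d$ over $\mathbb{N}$ with $w(y+\mathbf{e}_k)=M_kw(y)$, and an integer linear form $q$ with $q(w(y))=p(y)^2$. Let $M_0$ be the identity matrix. Take $I\coloneqq N\cup N'$, where $N'$ is a disjoint copy of $N$. The cones
\[
G_k\coloneqq\{(x,M_kx):x\in\mathbb{R}_+^N\}\quad(0\le k\le d),\qquad G\coloneqq\{x\in F_N:q(x)=0\}
\]
are rational and polyhedral, so they are admissible constants. Let $J\subseteq N$ consist of the monomials $1$ and $y_1$. The system has the unknowns $Z,Z',Z''$ and the conditions
\begin{gather*}
\pi_N(\mathbb{R}_+w(0))\subseteq Z,\qquad \pi_{N'}\big((Z+F_{N'})\cap G_k\big)\subseteq Z'\quad(1\le k\le d),\\
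\pi_N\big((Z'+F_N)\cap G_0\big)\subseteq Z,\qquad\pi_J(Z\cap G)\subseteq Z'',\qquad Z''\cap F_{\{y_1\}}=\{0\}.
\end{gather*}

In any solution, $Z$ contains $w(y)$ for all $y\in\mathbb{N}^d$. Hence, in the coordinates $J$, the cone $Z''$ contains $(1,k)$ for each $k\in W$. If $W$ is infinite, this closed cone contains $(0,1)$, against the last condition.

Now let $W$ be bounded by a number $B$. Let $V$ be the closure of the set of normalised vectors $w(y)/\|w(y)\|_1$. Since $\|w(y)\|_1\ge\max_ky_k^2$, every point added by the closure has zero coordinates on $J$. Let $Z\subseteq F_N$ be the convex cone generated by $V$. It is closed, as $V$ is a compact subset of a simplex. By continuity, $M_kZ\subseteq Z$. Let $Z'$ be the copy of $Z$ in $F_{N'}$. These choices satisfy the first three conditions.

Finally, let $Z''\coloneqq\{(\alpha,\beta)\in F_J:\beta\le B\alpha\}$, which satisfies the last condition. As $q\ge0$ on $V$, the cone $Z\cap G$ is generated by $V\cap G$. Each point of $V\cap G$ is sent by $\pi_J$ to zero or to a positive multiple of $(1,k)$ with $k\in W$. So the fourth condition holds too. \qed
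\end{proof}

\section{Conclusions}

Under conjunction and disjunction, coherent lower previsions stand to join-semidistributive lattices as sets stand to distributive ones. Every finite lattice of this kind is realised on a finite space, and the semidistributive law yields all universal laws of the two operations. The way in which propositional logic sits inside this structure is much richer: its laws cannot be listed by any algorithm, even for finite spaces.

Two questions remain open. We do not know whether the bound $n^{9n}$ in Theorem~\ref{th:main} can be made polynomial. And Remark~\ref{re:extraction} shows that a representation theorem that preserves extraction as well as disjunction needs further conditions; we do not know which ones suffice, even for a single question.

\end{document}
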